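# Second-Order Accurate Inference under Bandwidth Snooping in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the coverage error of empirical likelihood confidence bands that hold simultaneously over an interval of bandwidths in regression discontinuity (RD) designs with covariates. Let $N$ be the effective sample size. Gaussian coupling arguments bound the error of such a band by $N^{-1/2}$ at best, whereas a two-sided interval at one bandwidth has an error of order $N^{-1}$. We show that a band calibrated by the Gaussian multiplier bootstrap attains the faster rate. Up to a logarithmic factor, its coverage error is bounded by $N^{-1}$ plus the squared order of the standardized smoothing bias. The result requires a fixed ratio between the largest and smallest bandwidths, a kernel that vanishes linearly at the edge of its support (such as the triangular kernel), sub-exponential tails, and a continuous component in the outcome. Covariates may be discrete and the design may be fuzzy. We also show that the usual snooping critical value, taken from the limiting Gaussian process, does not have this property. In a heteroskedastic example with a bandwidth ratio close to one, the resulting band undercovers by an amount proportional to the bandwidth, even after pointwise Bartlett correction.

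## 1 Introduction

Empirical RD studies usually report results for several bandwidths. Armstrong and Kolesár (2018, AK hereafter) point out that this calls for confidence sets that are valid simultaneously over the bandwidths examined. They obtain critical values from the supremum of a limiting Gaussian process. A separate literature studies coverage accuracy at a single bandwidth. With a local polynomial of order $p$ and a bandwidth of order $n^{-1/(p+2)}$, a two-sided interval has a coverage error of order $n^{-(p+1)/(p+2)}$ (Calonico, Cattaneo and Farrell, 2020, 2022).

Ma and Yu (2024, MY hereafter) develop both kinds of results for a covariate-adjusted empirical likelihood (EL) ratio. Their Theorem 5 justifies AK's critical value to first order. Their Theorem 6 expands the coverage probability at one bandwidth and leads to a Bartlett correction. In Section 5.2 they combine the two corrections and express the expectation that the resulting band retains the pointwise accuracy. The general question is whether a researcher who looks at a continuum of bandwidths can have the coverage accuracy of one who commits to a single bandwidth.

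We answer this question for bandwidths in $[\bar h/a,\bar h]$ with $a>1$ fixed. We assume a kernel that vanishes linearly at the edge of its support, sub-exponential tails, and a continuous component in the outcome. Let $N=n\bar h$.

- Theorem 1 approximates the distribution of the supremum of the EL ratio by a Gaussian counterpart with the finite-sample covariance function. Up to a logarithmic factor, the error is $N^{-1}+N\bar h^{2p+2}$.
- Theorem 2 proves the same bound for the coverage error of a feasible band based on the multiplier bootstrap. Up to the logarithmic factor, this is the rate of the uncorrected pointwise EL interval.
- Theorem 3 shows that MY's expectation fails for AK's critical value. In a simple design with $a$ close to one, the coverage error has exact order $\bar h$, with or without Bartlett correction.

For local quadratic inference with $\bar h\asymp n^{-1/4}$, the error in Theorem 3 has order $n^{-1/4}$. The coupling barrier $N^{-1/2}$ is $n^{-3/8}$. Theorem 2 gives $n^{-3/4}$ up to logarithms.

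At one bandwidth, the $N^{-1/2}$ term of the Edgeworth expansion cancels by symmetry (Hall, 1992). Extending this argument to a supremum is difficult for three reasons. The supremum is not a smooth functional. The covariance matrix on a fine grid of bandwidths is nearly singular. Finally, each observation contributes a kinked function of the bandwidth, which lies outside the Cameron–Martin space of the limiting process. Our proof controls two derivatives of the coverage probability in Lipschitz directions by the geometry of a planar polygon. It then splits each kink into dyadic scales and spends these two derivatives on the finest scales. The Gaussian smoothing that the argument needs is extracted from the data themselves.

**Related literature.** Covariate adjustment in RD is studied by Calonico, Cattaneo, Farrell and Titiunik (2019), MY, and Ma, Sasaki and Yu (2026). Otsu, Xu and Matsushita (2015) propose EL inference for RD.

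For suprema of kernel processes, see Hall (1991), Chernozhukov, Chetverikov and Kato (2014a,b) and Cattaneo and Yu (2025). The multiplier bootstrap that we use is standard in this literature, whose error bounds are of order $N^{-1/2}$ or larger. Fang and Koike (2021) and Chernozhukov, Chetverikov and Koike (2023) obtain nearly root-$n$ rates for high-dimensional maxima, and Koike (2024) obtains asymptotic expansions. Their non-degeneracy conditions fail on a fine bandwidth grid. Sun, Loader and McCormick (2000) combine Edgeworth corrections with the tube approximation. Azaïs and Wschebor (2001) study the regularity of the distribution of a Gaussian maximum. To our knowledge, no earlier result gives a coverage error of smaller order than $N^{-1/2}$ for a studentized band over a continuum of bandwidths.

We use several known devices: Lindeberg's replacement method, the splitting of a distribution with a continuous component (Nummelin, 1978; Bally and Caramellino, 2016), and a dyadic construction in the manner of Komlós, Major and Tusnády (1975).

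**Organization.** Section 2 describes the model and the band. Section 3 states the results. Section 4 concludes. Proofs are in the appendix.

**Notation.** The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$. The standard normal density and distribution function are $\phi$ and $\Phi$. $D^rF(x)[v_1,\dots,v_r]$ is the $r$-th derivative of $F$ in the indicated directions.

## 2 Regression discontinuity designs

We observe i.i.d. copies of $(Y,D,X,Z)$, where $Y$ is the outcome, $D$ is the treatment, $X$ is a score with density $f_X$ and cutoff zero, and $Z$ is a covariate vector of fixed dimension $d_z$. Let $\vartheta$ be the RD parameter and put
$$M=Y-\vartheta D,\qquad \bar Z=(1,Z^\top)^\top,\qquad U=(M,\bar Z^\top)^\top,\qquad m_U(x)=\mathrm E[U\mid X=x]f_X(x).$$

**Assumption 1.** For some $x_0>0$, $m_U$ has $p+1$ bounded derivatives on $(-x_0,0)$ and on $(0,x_0)$, where $p\ge1$. Moreover, $m_U(0+)=m_U(0-)$.

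The equality combines the definition of $\vartheta$, continuity of the score density, and covariate balance. We impose no condition on the strength of the first stage.

**Assumption 2.** The following hold for $0<|x|<x_0$.

(a) $c\le f_X(x)\le C$, $\mathrm E[e^{c\|U\|}\mid X=x]\le C$, and the smallest eigenvalue of $\mathrm E[UU^\top\mid X=x]$ is at least $c$.

(b) There are non-degenerate bounded intervals $J_+,J_-$ and a probability measure $\pi$ with bounded support, none depending on $x$, such that the law of $(M,Z)$ given $X=x$ dominates $c\,\mathrm{Unif}(J_{\operatorname{sgn}x})\otimes\pi$.

Part (b) plays the role of Cramér's condition. It allows discrete covariates and outcomes with mass points, but it excludes purely discrete outcomes.

**Assumption 3.** (a) The kernel $K$ is a symmetric density supported on $[-1,1]$. It is positive on $[0,1)$ and twice continuously differentiable on $[0,1]$, with $K(1)=0$ and $K'(1-)\neq0$.

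(b) The bandwidth set is $\mathbb H=[\bar h/a,\bar h]$, where $a>1$ is fixed, $\bar h\to0$, and $N=n\bar h\ge n^c$.

The triangular and Epanechnikov kernels satisfy (a). Let $k$ be the equivalent boundary kernel of order $p$. Thus $k=PK$ on $[0,1]$ and $k=0$ on $(1,\infty)$, where the polynomial $P$ has degree at most $p$, $\int_0^1k=1$, and $\int_0^1x^jk(x)\,dx=0$ for $1\le j\le p$. Under the weight $xK(x)$, $P$ is orthogonal to all polynomials of degree less than $p$. It therefore has $p$ roots in $(0,1)$, and so
$$k(1)=0,\qquad k'(1-)\ne0. \tag{1}$$

Let $W_i(h)=\operatorname{sgn}(X_i)k(|X_i|/h)$ and $U_i(\theta)=(Y_i-\theta D_i,\bar Z_i^\top)^\top$. Define
$$LR(\theta\mid h)=2\sup_v\sum_i\rho\big(W_i(h)v^\top U_i(\theta)\big)-2\sup_v\sum_i\rho\big(W_i(h)v^\top\bar Z_i\big).$$
Here $\rho:\mathbb R\to[-\infty,\infty)$ is concave and four times continuously differentiable near zero, with $\rho(0)=0$ and $\rho'(0)=-\rho''(0)=1$. The choice $\rho(t)=\log(1+t)$ gives MY's EL ratio. Other choices give generalized EL statistics (Newey and Smith, 2004). In particular, $\rho(t)=t-t^2/2$ gives a squared self-normalized statistic with regression adjustment.

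Let $\hat r_i(\theta\mid h)$ be the residuals from regressing $Y_i-\theta D_i$ on $\bar Z_i$ with weights $W_i(h)^2$. Let $g_1,\dots,g_n$ be standard normal variables, independent of each other and of the data. Denote by $\hat u(\theta)$ the conditional $1-\alpha$ quantile of
$$\sup_{h\in\mathbb H}\frac{\left|\sum_ig_iW_i(h)\hat r_i(\theta\mid h)\right|}{\left(\sum_iW_i(h)^2\hat r_i(\theta\mid h)^2\right)^{1/2}}.$$
The band consists of the sets
$$CS(h)=\{\theta:LR(\theta\mid h)\le\hat u(\theta)^2\},\qquad h\in\mathbb H.$$

## 3 Coverage accuracy of uniform-in-bandwidth inference

### 3.1 Gaussian approximation

Let $r(h)=M-\gamma(h)^\top\bar Z$, where $\gamma(h)$ minimizes $\mathrm E[W(h)^2(M-\gamma^\top\bar Z)^2]$. Let $G_n$ be the centered Gaussian process with covariance $\mathrm E[W(h)r(h)W(h')r(h')]$, rescaled to have unit variance at every $h$. Put
$$F_n(u)=\Pr\Big[\sup_{h\in\mathbb H}|G_n(h)|\le u\Big],\qquad \upsilon_n=\frac1{n\bar h}+n\bar h^{2p+3}.$$

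**Theorem 1.** Suppose that Assumptions 1–3 hold. Uniformly over $u$ in any compact subset of $(0,\infty)$,
$$\left|\Pr\Big[\sup_{h\in\mathbb H}LR(\vartheta\mid h)\le u^2\Big]-F_n(u)\right|\le C(\log n)^C\upsilon_n .$$

**Remark 1.** Skewness, studentization and estimation of the adjustment coefficients each perturb the process by an amount of order $N^{-1/2}$. Smoothing bias perturbs it by $N^{1/2}\bar h^{p+1}$. By Theorem 1, all of these affect the two-sided probability only through their squares and products.

### 3.2 The bootstrap band

**Theorem 2.** Suppose that Assumptions 1–3 hold. For every fixed $\alpha\in(0,1)$,
$$\Big|\Pr\big[\vartheta\in CS(h)\text{ for all }h\in\mathbb H\big]-(1-\alpha)\Big|\le C(\log n)^C\upsilon_n .$$
If $\bar h\asymp n^{-1/(p+2)}$, the bound is $C(\log n)^Cn^{-(p+1)/(p+2)}$.

**Remark 2.** The two terms of $\upsilon_n$ have the orders of the two leading terms in MY's pointwise expansion. For any data-dependent $\hat h\in\mathbb H$, including one chosen to obtain significance, $CS(\hat h)$ undercovers by at most $C(\log n)^C\upsilon_n$.

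**Remark 3.** The critical value is computed from the same sample as the statistic, and its estimation error can be of order $N^{-1/2}$. The proof shows that this error also has only a second-order effect on coverage. Neither sample splitting nor smoothness of the conditional variance is needed.

### 3.3 The limiting critical value

Let $u_{\mathsf{AK}}$ be the $1-\alpha$ quantile of $\sup_{s\in[1/a,1]}|G(s)|$, where $G(s)$ is the Wiener integral of $k(\cdot/s)$ rescaled to unit variance. This is the critical value used by AK and MY.

Consider the sharp design
$$D=\mathbb 1(X\ge0),\qquad Y=\vartheta D+(1+|X|)^{1/2}V. \tag{2}$$
Here $X$, $V$ and $Z$ are independent, $X$ and $V$ are uniform on $[-1,1]$, and $Z$ is bounded with a nonsingular covariance matrix. This design satisfies Assumptions 1 and 2.

**Theorem 3.** Consider design (2) with the triangular kernel, and fix $p\ge1$ and $\alpha\in(0,1)$. There is $a_0>1$ such that, for each $a\in(1,a_0)$, the following holds with some $c_a>0$. If $\bar h\asymp n^{-\kappa}$ with $1/(2p+2)<\kappa<1/2$, then
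$$\Pr\big[LR(\vartheta\mid h)\le u_{\mathsf{AK}}^2\text{ for all }h\in\mathbb H\big]=1-\alpha-c_a\bar h+o(\bar h).$$
The conclusion is unchanged if $LR(\vartheta\mid h)$ is divided by random factors that, with probability $1-o(\bar h)$, lie uniformly within a deterministic $o(\bar h)$ distance of one.

**Remark 4.** The last statement covers MY's Bartlett factors whenever their estimated constants stay bounded with probability $1-o(\bar h)$. Studentization fixes the variance at each bandwidth. It does not fix the correlation between bandwidths, which a sloping variance function changes by an amount of order $\bar h$. The bootstrap in Theorem 2 accounts for this change.

## 4 Conclusion and further discussion

Under Assumptions 1–3, bandwidth snooping costs at most a logarithmic factor in the coverage error bound, relative to the uncorrected pointwise interval. To obtain this rate, the critical value should reflect the finite-sample covariance function.

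We do not remove the $N^{-1}$ term, as Bartlett correction does at a single bandwidth, and we do not optimize the power of the logarithm. Purely discrete outcomes, diverging bandwidth ratios, and kernels outside Assumption 3, such as the uniform kernel, are not covered.

## Appendix: Proofs

### A.1 Conventions and discretization

Put
$$\ell=\log n,\qquad \varepsilon=N^{-1/2},\qquad\delta=\varepsilon+N^{1/2}\bar h^{p+1}.$$
Then $\delta^2\asymp\upsilon_n$. We may assume that $n$ is large and $\delta\le1$. Write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le C\ell^Cy$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Replace $U_i$ by $U_i\mathbb 1(\|U_i\|\le\ell^2)$. W.o.p. this changes no relevant observation, and it changes the conditional moments negligibly.

Let $x_i=|X_i|/\bar h$ and $e_i=\operatorname{sgn}X_i$. Set $d=\lfloor N/\ell^{12}\rfloor$, so that $1/d\lesssim\varepsilon^2$. Observation $i$ belongs to bin $b_i=\lceil dx_i\rceil$. For $b\le d$, each of the two events $\{b_i=b,\ e_i=\pm1\}$ has probability $\asymp\bar h/d$. The bandwidth grid is $\mathcal L=\{l_0,\dots,d\}$ with $l_0=\lceil d/a\rceil$. Put $k_{lb}=k(b/l)$. For $s\in[1/a,1]$ and $l=\lceil ds\rceil$,
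$$|k(x_i/s)-k_{lb_i}|\le Cd^{-1}\mathbb 1(x_i\le1). \tag{3}$$

For $f\in\mathbb R^{\mathcal L}$, define $f'_l=d(f_{l+1}-f_l)$, $f''_l=d^2(f_{l+1}-2f_l+f_{l-1})$, and
$$\|f\|_L=\|f\|_\infty+\|f'\|_\infty,\qquad\|f\|_H^2=f_{l_0}^2+(f'_{l_0})^2+\frac1d\sum_l(f''_l)^2 .$$
For vector-valued $f$, take the maximum over components. Let $\Gamma$ be the Gaussian vector with density proportional to $\exp(-\|f\|_H^2/2)$. It is a discrete integrated Brownian motion.

Define
$$\hat\Omega_b=\varepsilon^2\sum_{i:b_i=b}U_iU_i^\top,\qquad\Omega_b=\mathrm E\hat\Omega_b,\qquad\Omega(l)=\sum_bk_{lb}^2\Omega_b .$$
The eigenvalues of $\Omega_b$ are $\asymp1/d$. Partition $\Omega(l)$ according to $(M,\bar Z)$, and let $\gamma_l=\Omega_{22}^{-1}\Omega_{21}$ and $\sigma_l^2=\Omega_{11}-\Omega_{12}\gamma_l$. Then $\sigma_l\asymp1$. By (1), $k^2$ has a Lipschitz derivative on $[0,\infty)$. Hence $\gamma,\gamma',\gamma''$ and $\sigma'$ are bounded.

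Let $z_i\in\mathbb R^{\mathcal L}$ be the centered version of
$$l\mapsto\varepsilon e_ik_{lb_i}(M_i-\gamma_l^\top\bar Z_i).$$
Let $y_i$ collect the centered versions of
$$l\mapsto\varepsilon e_ik_{lb_i}\bar Z_i,\qquad l\mapsto\varepsilon k_{lb_i}^2U_iU_i^\top,\qquad l\mapsto\varepsilon\operatorname{tr}(A_{b_i}U_iU_i^\top).$$
The deterministic matrices $A_b$ will be chosen later. They satisfy $\|A_b\|\lesssim1$ and vanish for $b>d$. Put $\xi_i=(z_i,y_i)$ and $S=(S_z,S_y)=\sum_i\xi_i$. We have
$$\|\xi_i\|_L\lesssim\varepsilon\{\mathbb 1(x_i\le1)+\bar h\}. \tag{4}$$
Bernstein's inequality and a union bound give $\|S\|_L\lesssim1$, both w.o.p. and in every fixed moment.

### A.2 Derivatives of Gaussian band probabilities

A *boundary* is a pair $B=(B^+,B^-)$ of vectors in $\mathbb R^{\mathcal L}$. Let $\operatorname{gap}(B)=\min_l(B_l^++B_l^-)$. For $w\in\mathbb R^{\mathcal L}$, put $\iota w=(-w,w)$. Adding $\iota w$ to a boundary does not change its gap. Let $\Lambda$ be the set of linear functionals
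$$f\mapsto f_l^\pm,\qquad f\mapsto d\,\frac{f_l^\pm-f_{l'}^\pm}{l-l'}\quad(l\ne l').$$
Each is bounded in absolute value by $\|f\|_L$.

Let $n_l=(\cos(l/d),\sin(l/d))$, and let $\psi(B)$ be the standard Gaussian measure of the polygon
$$\{x\in\mathbb R^2:\ \pm\langle n_l,x\rangle\le B_l^\pm\text{ for all }l\}.$$

**Lemma 1.** On $\{\operatorname{gap}>0\}$, $\psi$ has a locally Lipschitz gradient, and $|D\psi(B)[f]|\le C\|f\|_\infty$. Wherever no three of the defining lines are concurrent,
$$D^2\psi(B)[f,g]=\sum_{\lambda,\lambda'\in\Lambda}c_B(\lambda,\lambda')\lambda(f)\lambda'(g),\qquad\sum|c_B|\le C\Big(1+\frac{1+\|B\|_L}{\operatorname{gap}(B)}\Big).$$

*Proof.* Index all constraints by $i$, and let $\phi_2$ be the bivariate standard normal density. The derivative $\partial\psi/\partial B_i$ is the integral $\nu_i$ of $\phi_2$ over the $i$-th edge.

Suppose that the normals of lines $i$ and $j$ make an angle $\omega\in(0,\pi)$. Then line $j$ cuts line $i$ at signed distance $(B_j-B_i\cos\omega)/\sin\omega$ from the point of line $i$ nearest the origin. The one constraint parallel to line $i$ does not restrict that edge, because the gap is positive. Hence
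$$\nu_i=\phi(B_i)[\Phi(t_i^+)-\Phi(t_i^-)]_+,$$
where $t_i^+$ is a minimum and $t_i^-$ is a maximum of linear functions of $B$. This expression is locally Lipschitz. Differentiating it where no three lines meet gives
$$D^2\psi[f,g]=-\sum_iB_i\nu_if_ig_i+\sum_{v}\phi_2(v)\left\{\tan\frac\omega2\,(f_ig_i+f_jg_j)-\frac{(f_i-f_j)(g_i-g_j)}{\sin\omega}\right\}.$$
The second sum runs over the vertices $v$. Its indices $i,j$ are the edges meeting at $v$, and $\omega$ is the exterior angle there.

The part of a convex curve inside a disc of radius $t$ has length at most $2\pi t$. Therefore $\sum_i(1+|B_i|)\nu_i\le C$. This bounds the gradient and the first sum.

At a vertex between two constraints of the same sign, $\omega=|l-l'|/d\le1$. In terms of $\Lambda$, its coefficients have total size at most $C\omega$. The exterior angles sum to $2\pi$, so these vertices contribute at most $C$.

The normals of the two signs lie in disjoint arcs, so at most two vertices join constraints of opposite signs. If $v$ joins $(l,+)$ and $(l',-)$ and $t=|l-l'|/d$, then
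$$\operatorname{gap}(B)-t\|B\|_L\le B_l^++B_{l'}^-=\langle n_l-n_{l'},v\rangle\le t\|v\|.$$
Thus $1/\sin\omega\le C(\|v\|+\|B\|_L)/\operatorname{gap}(B)$. Since $(1+\|v\|)\phi_2(v)$ is bounded, the claim follows. ∎

Define $\Psi_\tau(B)=\Pr[\pm\sqrt\tau\,\Gamma_l\le B_l^\pm\text{ for all }l]$.

**Lemma 2.** Let $c\ell^{-3}\le\tau\le1$ and $\operatorname{gap}(B)\ge c$.

(a) $|D\Psi_\tau(B)[f]|\lesssim\|f\|_\infty$. If also $\operatorname{gap}(B+f)\ge c$, then
$$|\Psi_\tau(B+f)-\Psi_\tau(B)-D\Psi_\tau(B)[f]|\lesssim(1+\|B\|_L+\|f\|_L)\|f\|_L^2 .$$

(b) There is a measure $m_B$ on $\Lambda^2$, of total mass $\lesssim1+\|B\|_L$, with the following property. For all $f,g$, all $w_1,\dots,w_r$ with $r\le4$, and all $w_0$ with $\|w_0\|_H\le\sqrt\tau/\ell$,
$$\big|D^{r+2}\Psi_\tau(B+\iota w_0)[f,g,\iota w_1,\dots,\iota w_r]\big|\lesssim\prod_{j=1}^r\|w_j\|_H\int|\lambda(f)\lambda'(g)|\,dm_B .$$
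The measure does not depend on $w_0$ or on the directions.

*Proof.* Both coordinates of $l\mapsto n_l$ have bounded $H$-norm. Hence $\sqrt\tau\,\Gamma$ is distributed as $\beta\langle n_\cdot,x\rangle+R$, where $\beta^2=c\tau$ and $x$ is a standard normal vector in $\mathbb R^2$ independent of $R$. Moreover, $R$ can be taken to be $\sqrt{\tau'}\sum_{j=0}^4\Gamma^{(j)}$ plus an independent Gaussian vector, where $\tau'=\tau/6$ and the $\Gamma^{(j)}$ are independent copies of $\Gamma$. Thus
$$\Psi_\tau(B)=\mathrm E\,\psi\big((B+\iota R)/\beta\big).$$
Almost surely no three lines are concurrent, and all fixed moments of $\|R\|_L$ are $\lesssim1$. Lemma 1 now gives (a).

By the Gaussian shift formula, the derivative in (b) equals
$$\beta^{-2}\mathrm E\left[D^2\psi\Big(\frac{B+\iota R}\beta\Big)[f,g]\ \exp\Big(\frac{\langle w_0,\Gamma^{(0)}\rangle_H}{\sqrt{\tau'}}-\frac{\|w_0\|_H^2}{2\tau'}\Big)\prod_{j=1}^r\frac{\langle w_j,\Gamma^{(j)}\rangle_H}{\sqrt{\tau'}}\right].$$
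W.o.p., $|\langle w_j,\Gamma^{(j)}\rangle_H|\le\ell\|w_j\|_H$ for every $j$, and the exponential is then bounded. This event contributes the stated bound with $m_B=\mathrm E|c_{(B+\iota R)/\beta}|$.

By Cauchy–Schwarz, its complement contributes a negligible multiple of $(1+\|B\|_L)\|f\|_L\|g\|_L\prod_{j\ge1}\|w_j\|_H$. We absorb this by adding mass $n^{-10}(1+\|B\|_L)$ to each of the $O(d^4)$ points of $\Lambda^2$. ∎

### A.3 The kernel process

Let $\Gamma^\circ_l=d^{-1/2}\sum_bk_{lb}g_b$, where the $g_b$ are independent standard normal variables.

**Lemma 3.** (a) $\operatorname{Cov}(\Gamma^\circ)\succeq c\operatorname{Cov}(\Gamma)$.

(b) $\|z_i\|_H\le C\ell^{-4}$. There is a linear decomposition $f=\sum_{j=0}^Jf^{(j)}$ of vectors in $\mathbb R^{\mathcal L}$, with $J\le C\ell$, such that $z=z_i$ satisfies
$$\|z^{(j)}\|_H\lesssim\varepsilon2^{j/2},\qquad\|z^{(j)}\|_L\lesssim\varepsilon,\qquad n\,\mathrm E|\lambda(\iota z^{(j)})|\lesssim N\varepsilon2^{-j}\quad(\lambda\in\Lambda).$$

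*Proof.* Take differences in $l$. By (1), $k'_{lb}$ is bounded and
$$k''_{lb}=O(1)\ \ (b<l),\qquad|k''_{ll}|\asymp d,\qquad k''_{lb}=0\ \ (b>l). \tag{5}$$

(a) We claim that every $f$ can be written as $f_l=d^{-1}\sum_bk_{lb}v_b$ with $d^{-1}\sum_bv_b^2\le C\|f\|_H^2$.

The values $f_{l_0}$ and $f'_{l_0}$ involve only $b\le l_0$. The normalized Gram matrix of $k_{l_0b}$ and $k'_{l_0b}$ converges to the Gram matrix of $k(x/s)$ and $\partial_sk(x/s)$ at $s=1/a$, which is nonsingular by (1). So these two values can be matched with $d^{-1}\sum_{b\le l_0}v_b^2\le C\|f\|_H^2$.

By (5), the equations for the $f''_l$ then determine $v_l$ successively, and
$$|v_l|\le C|f''_l|+Cd^{-1}\sum_{b<l}|v_b|.$$
Squaring and applying the discrete Gronwall inequality proves the claim. For any linear functional $\varphi$, Cauchy–Schwarz now gives
$$\operatorname{Var}\varphi(\Gamma)=\sup_{\|f\|_H\le1}\varphi(f)^2\le C\operatorname{Var}\varphi(\Gamma^\circ).$$

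(b) By (5) and the product rule,
$$|z''_l|\le C\ell^2\varepsilon\{\mathbb 1(x_i\le1)+\bar h+d\,\mathbb 1(b_i=l)\}.$$
Hence $\|z\|_H\le C\ell^2\varepsilon\sqrt d\le C\ell^{-4}$. Also $d^{-1}\sum_l|z''_l|\lesssim\varepsilon$ and $\mathrm E|z''_l|\lesssim\bar h\varepsilon$.

Repeatedly halve the index set of the second differences, as evenly as possible, until singletons remain. Blocks at level $j$ have $\asymp2^{-j}d$ elements. Let $f^{(0)}$ have the initial value and slope of $f$, with second difference equal to the overall average of $f''$. For $j\ge1$, let $f^{(j)}$ have zero initial value and slope, with second difference equal to the level-$j$ block average of $f''$ minus the level-$(j-1)$ block average.

The level-$j$ averages of $z''$ have supremum $\lesssim2^j\varepsilon$ and normalized sum of absolute values $\lesssim\varepsilon$. This gives the first bound.

For $j\ge1$, $(z^{(j)})''$ sums to zero on every block of level $j-1$. Thus $|(z^{(j)})'_l|\le2d^{-1}\sum_{l'\in I}|z''_{l'}|$, where $I$ is the block of that level containing $l$. The right side is $\lesssim\varepsilon$, and its expectation is $\lesssim\bar h\varepsilon2^{-j}$. Each $\lambda(\iota z^{(j)})$ is a linear combination of these slopes with total absolute weight at most one. This gives the other two bounds. For $j=0$ they follow from (4) and the bounds on $z''$. ∎

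### A.4 A Gaussian component in the data

Let $g$ denote a centered Gaussian vector with the covariance of $z_i$. A *hybrid* is a sum $T=(T_z,T_y)$ of between $n-2$ and $n$ independent terms, each distributed as $\xi_i$, $-\xi_i$ or $(g,0)$.

**Lemma 4.** Let $\tau=c\ell^{-3}$ with $c$ small. The law of any hybrid is within negligible total variation distance of the law of
$$(T_z'+\sqrt\tau\,\Gamma,\ T_y'),$$
where $\Gamma$ is independent of $T'=(T_z',T_y')$ and all fixed moments of $\|T'\|_L$ are $\lesssim1$.

*Proof.* One of the three types occurs at least $n/4$ times. If it is the Gaussian type, Assumption 2(b) implies that the covariance of those terms dominates $c\operatorname{Cov}(\Gamma^\circ)$, and Lemma 3(a) applies. Otherwise we may assume, by symmetry, that the type is $\xi_i$.

Condition on the scores of these observations. W.o.p., every bin contains at least $c\ell^{12}$ disjoint groups, each with $m=d_z+2$ observations from each side of the cutoff. Split the conditional laws according to Assumption 2(b). Independently across groups, with probability at least $c$, the covariates of a group are i.i.d. with law $\pi$ and its vector $\mathbf M\in\mathbb R^{2m}$ is independent of them and uniform on a fixed box. Consider such a group.

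Let $\mathbf Z$ be the matrix with rows $\bar Z_i^\top$, let $\mathcal N$ be the orthogonal complement of its columns, and let $\mathbf e$ be the vector of signs. The sign vectors with $m$ positive entries, together with the constant vector, span $\mathbb R^{2m}$. So at least one of them lies outside the column space of $\mathbf Z$. By exchangeability of the rows, $\mathbf e$ does so with positive probability. Hence, with probability at least $c$, the projection of $\mathbf e$ on $\mathcal N$ has length at least $c$.

Let $w_1$ be the direction of this projection, and choose a unit vector $w_2\in\mathcal N$ orthogonal to $w_1$. Put $t_j=\langle\mathbf M,w_j\rangle$, and let $t_*$ denote the remaining orthonormal coordinates of $\mathbf M$. The box contains a ball of fixed radius on which $c\le|t_2|\le C$. On this ball, change variables to $(t_1,\ t_1^2+t_2^2,\ t_*)$. The map and its inverse have bounded derivatives. So the law of the new variables dominates a constant multiple of the uniform law on a cube of fixed size.

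The sum of $U_iU_i^\top$ over the group depends on $\mathbf M$ only through $t_1^2+t_2^2$ and $t_*$. The same is therefore true of the group's contribution to $T_y$. In contrast, $\mathbf e^\top\mathbf M$ is a function of $t_*$ plus a multiple of $t_1$, with coefficient at least $c$.

A uniform law on an interval of fixed length dominates $c/\ell$ times a normal law with standard deviation $c/\ell$, centered at the midpoint and conditioned on the interval. Removing this conditioning has a negligible effect in total variation. Thus, with probability at least $c/\ell$, a group contributes to $\sum e_iM_i$ an independent normal variable of variance $c\ell^{-2}$ that does not enter $T_y$.

W.o.p., every bin has at least $c\ell^{11}$ such groups. Given all other variables, $T_z$ is then Gaussian, with covariance at least
$$c\ell^9\varepsilon^2d\operatorname{Cov}(\Gamma^\circ)\succeq\tau\operatorname{Cov}(\Gamma).$$
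We can therefore split off an independent $\sqrt\tau\,\Gamma$. The moment bound follows from the corresponding bounds for $T$ and $\Gamma$. ∎

### A.5 The second-order comparison

Let $Q=(Q^+,Q^-)$, where $Q^\pm_l(y)$ is a polynomial of degree at most three in the $l$-th value of $y$. Assume that its coefficients, as functions of $l$, have $L$-norms $\lesssim\delta$, and that those of $Q^++Q^-$ are $\lesssim\varepsilon$. Assume also that
$$Q^-(-y)=-Q^+(y). \tag{6}$$
Let $G_z$ be a centered Gaussian vector with the covariance of $S_z$.

**Proposition 1.** Uniformly over $c\le u\le\ell$,
$$\Pr\big[\pm S_{z,l}\le u\sigma_l+Q_l^\pm(S_y)\text{ for all }l\big]=\Pr\big[|G_{z,l}|\le u\sigma_l\text{ for all }l\big]+\tilde O(\delta^2).$$
The Gaussian probability is Lipschitz in $u$ with constant $\lesssim1$.

*Proof.* The last statement follows from Lemma 2(a), since $G_z$ contains an independent component $\sqrt\tau\,\Gamma$. It therefore suffices to prove the comparison after adding an independent $n^{-2}\Gamma$ to both $S_z$ and $G_z$. The addition is then removed by changing $u$ by $\tilde O(n^{-2})$ in either direction.

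Put $B_0=(u\sigma,u\sigma)$ and
$$H_0(z)=\Psi_{n^{-4}}(B_0+\iota z),\qquad H_1(z,y)=D\Psi_{n^{-4}}(B_0+\iota z)[Q(y)].$$
By the symmetry of $\Gamma$, $H_0$ is even. By (6), $H_1$ is odd.

On the range of $S_y$ and of the $T_y$, these functions and their derivatives of fixed order are bounded by powers of $n$. So Lemma 4 applies to their expectations at any hybrid $T$. At a negligible cost, we may replace $T$ by $T'$ and $\Psi_{n^{-4}}$ by $\Psi:=\Psi_{\tau+n^{-4}}$. We make this replacement in every Taylor remainder before taking absolute values. We then apply Lemma 2 at $B=B_0+\iota T'_z$. Its factors involving $\|T'\|_L$ have moments $\lesssim1$.

Taylor remainders are evaluated at points $B+t\,\iota z$ with $|t|\le1$. By Lemma 3(b), $tz$ is an admissible $w_0$ in Lemma 2(b). Hence the measure $m_B$ does not depend on $z$, and we can average over $z$ under the integral.

*Step 0: a counting rule.* Suppose that $r+1\le3$ copies of $\iota z$ occur as directions in a derivative. Expand each by Lemma 3(b). In each resulting term, use the piece with the largest index $j$ as one of the two directions $f,g$ of Lemma 2(b). Use the other pieces as directions $w$. This group of directions contributes
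$$n\,\mathrm E\Big[|\lambda(\iota z^{(j)})|\prod_{\nu=1}^r\|z^{(j_\nu)}\|_H\Big]\lesssim N\varepsilon^{r+1}2^{rj/2-j}\le N\varepsilon^{r+1}. \tag{7}$$
Summing over the indices costs only a power of $\ell$.

*Step 1: linearization of the boundary.* W.o.p., adding $Q(S_y)$ changes the gap by $\tilde O(\varepsilon)$. By Lemmas 4 and 2(a), the probability of interest equals
$$\mathrm EH_0(S_z)+\mathrm EH_1(S)+\tilde O(\delta^2).$$

*Step 2: the linear term.* Since $H_1$ is odd, $2\mathrm EH_1(S)=\mathrm EH_1(S)-\mathrm EH_1(-S)$. Replace the $\xi_i$ by $-\xi_i$ one at a time. In each replacement, the Taylor terms of order at most two cancel in expectation. The third derivative is a sum of constant multiples of
$$D^{4-r}\Psi(B+t\,\iota z)\big[D^rQ(T_y'+ty)[y,\dots,y],\ \iota z,\dots,\iota z\big],\qquad0\le r\le3,$$
with $3-r$ copies of $\iota z$.

The first direction has $L$-norm $\lesssim\delta\|y\|_L^r(1+\|T_y'\|_L)^3$. For $r\le2$, use it as $f$ and apply (7) to the other directions. For $r=3$, use Lemma 2(a) and (4). In every case the sum over the $n$ replacements is $\lesssim\delta N\varepsilon^3=\delta\varepsilon$. Thus $\mathrm EH_1(S)\lesssim\delta\varepsilon$.

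*Step 3: Gaussian replacement.* In $\mathrm EH_0(S_z)$, replace the $z_i$ one at a time by independent copies of $g$. Expand to third order. The terms of order at most two cancel, and the third-order Gaussian term has mean zero.

In the fourth-order remainder for $z$, use the two finest pieces as $f$ and $g$. Bound the second finest by its $L$-norm, and apply (7) to the other three. The total is $\lesssim N\varepsilon^4=\varepsilon^2$.

For the Gaussian summand, Lemma 3(b) gives $\mathrm E\|g^{(j)}\|_H^2\lesssim2^j/n$ and $\mathrm E\lambda(\iota g^{(j)})^2\lesssim2^{-j}/n$. Hence, in every fixed moment,
$$\|g^{(j)}\|_H\lesssim2^{j/2}n^{-1/2},\qquad\|g^{(j)}\|_L\lesssim2^{-j/2}n^{-1/2}.$$
Apply Lemma 2(b) at the shifted boundary with $w_0=0$, again assigning the $L$-norm to the two finest pieces. These remainders total $\tilde O(n\cdot n^{-2})\lesssim\varepsilon^2$.

*Step 4: skewness.* The remaining terms form an average, over hybrids $T$, of $\mathrm EH_2(T_z)/6$, where
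$$H_2(x)=n\,\mathrm ED^3H_0(x)[z,z,z].$$
The function $H_2$ is odd. As in Step 2, reverse the signs of the non-Gaussian summands of $T$ one at a time. The Gaussian summands are already symmetric. This bounds $|\mathrm EH_2(T_z)|$ by a constant times the largest value of
$$n^2\,\mathrm E\big|D^6\Psi(B+t\,\iota\tilde z)[\iota z,\iota z,\iota z,\iota\tilde z,\iota\tilde z,\iota\tilde z]\big|,$$
where $\tilde z$ is an independent copy of $z$. Use the finest piece of each triple as $f$ and $g$. By independence and (7), the expression is $\lesssim(N\varepsilon^3)^2=\varepsilon^2$.

Combining the four steps proves the proposition. ∎

### A.6 The bootstrap quantile

Let $\tilde\Omega=(\tilde\Omega_b)$ be a family of positive definite matrices, and define $\tilde\gamma$ and $\tilde\sigma$ from it as in A.1. Put $\mathbf G_{\tilde\Omega}(l)=\sum_bk_{lb}\tilde\Omega_b^{1/2}\mathbf g_b$, where the $\mathbf g_b$ are independent standard normal vectors. Define
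$$\Theta(\tilde\Omega,u)=\Pr\big[|(1,-\tilde\gamma_l^\top)\mathbf G_{\tilde\Omega}(l)|\le u\tilde\sigma_l\text{ for all }l\big].$$

By (3), Dudley's bound and Gaussian concentration, discretization changes $G_n$ and the bootstrap process by $\tilde O(\varepsilon^2)$ in supremum norm, w.o.p. Also, $(1,-\gamma^\top)\mathbf G_\Omega$ is distributed as $G_z$ plus an independent standard normal multiple of $n^{-1/2}$ times the mean of the uncentered sum. That mean is $\lesssim\delta$, by (3) and (10) below. The Lipschitz bound in Proposition 1 therefore gives
$$F_n(u)=\Theta(\Omega,u)+\tilde O(\varepsilon^2)=\Pr[|G_{z,l}|\le u\sigma_l\text{ for all }l]+\tilde O(\delta^2). \tag{8}$$

**Lemma 5.** Let $u_0$ solve $\Theta(\Omega,u_0)=1-\alpha$. Then $c\le u_0\le C\sqrt\ell$, and there are deterministic matrices with $\|A_b\|\lesssim1$ such that, w.o.p.,
$$\hat u(\vartheta)=u_0+\sum_b\operatorname{tr}\big(A_b(\hat\Omega_b-\Omega_b)\big)+\tilde O(\varepsilon^2).$$

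*Proof.* The bounds on $u_0$ follow by considering a single $l$ and by a union bound.

Subtract $c/d$, with $c$ small, from the $(1,1)$ entries of $\Omega_b$ and $\hat\Omega_b$. Call the results $\Xi_b$ and $\hat\Xi_b$. W.o.p., their eigenvalues are $\asymp1/d$. The subtracted part contributes $\sqrt c\,\Gamma^\circ$ to the scalar process, whatever the value of $\tilde\gamma$. By Lemma 3(a), for both families,
$$\Theta(\tilde\Omega,u)=\mathrm E\Psi_\tau(\tilde B),\qquad\tilde B=(u\tilde\sigma,u\tilde\sigma)+\iota\{(1,-\tilde\gamma^\top)\mathbf G_{\tilde\Xi}+R\},$$
where $R$ is an independent Gaussian vector that does not depend on the family.

We couple $\mathbf G_\Xi$ and $\mathbf G_{\hat\Xi}$. Arrange the bins in a balanced binary tree of intervals. For an interval $I$, let $|I|$ be its number of bins divided by $d$. For a scalar function $\varphi$ of the bin, put
$$\Xi_I=\sum_{b\in I}\Xi_b,\qquad\bar\varphi_I=\Big(\sum_{b\in I}\varphi_b\Xi_b\Big)\Xi_I^{-1}.$$
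Generate the total of the bin variables first, and then split it successively between the children $I_1,I_2$ of each $I$. Jointly in $\varphi$, this represents $\sum_b\varphi_b\Xi_b^{1/2}\mathbf g_b$ as
$$\bar\varphi_{\rm root}\Xi_{\rm root}^{1/2}\mathbf g_0+\sum_I(\bar\varphi_{I_1}-\bar\varphi_{I_2})\big(\Xi_{I_1}^{-1}+\Xi_{I_2}^{-1}\big)^{-1/2}\mathbf g_I , \tag{9}$$
with independent standard normal vectors $\mathbf g_0,\mathbf g_I$. Use the same vectors for both families.

Let $o_I$ be the oscillation of $\varphi$ on $I$, and let $\varphi_*$ be one of its values there. The coefficient of $\mathbf g_I$ is unchanged when a constant is subtracted from $\varphi$. It therefore equals $o_I|I|^{1/2}$ times a fixed smooth function of the bounded matrices
$$\frac{\Xi_{I_j}}{|I|},\qquad\frac{\sum_{b\in I_j}(\varphi_b-\varphi_*)\Xi_b}{o_I|I|},\qquad j=1,2.$$
Consider all the functions $\varphi_b=k_{lb}$ and $\varphi_b=k'_{lb}$, and all $I$. By Bernstein's inequality, w.o.p. replacing $\Xi$ by $\hat\Xi$ changes these matrices by at most $C\ell(N|I|)^{-1/2}+C\ell^6(N|I|)^{-1}$. This is $o(1)$ because $N|I|\ge\ell^{12}$.

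Thus the coefficient changes by $\tilde O(o_I\varepsilon)$, and the remainder after linearization is $\tilde O(o_I|I|^{-1/2}\varepsilon^2)$. The first term in (9) obeys the same bounds with $o_I=|I|=1$.

For $\varphi_b=k_{lb}$ we have $o_I\le C|I|$. The function $\varphi_b=k'_{lb}$ has bounded variation, so $\sum_Io_I^2\le C$ on each level of the tree. Summing variances over the $O(\ell)$ levels gives, in conditional moments,
$$\|\mathbf G_{\hat\Xi}-\mathbf G_\Xi\|_L\lesssim\varepsilon,\qquad\|\mathbf G_{\hat\Xi}-\mathbf G_\Xi-\dot{\mathbf G}\|_\infty\lesssim\varepsilon^2,$$
where $\dot{\mathbf G}$ is linear in $\hat\Omega-\Omega$. For $\varphi_b=k_{lb}$, the derivative with respect to a single $\Omega_b$ involves only the intervals containing $b$, and is $O(|I|^{1/2})$ for each. Hence the coefficient of each $\hat\Omega_b-\Omega_b$ in $\dot{\mathbf G}$ has supremum norm $\lesssim1$ in moments.

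The same three bounds hold for the changes in $\gamma$ and $\sigma$, which are smooth functions of $\Omega(l)$. Lemma 2(a) now yields, for $|u-u_0|\lesssim\varepsilon$,
$$\Theta(\hat\Omega,u)=1-\alpha+\Theta_u\,(u-u_0)+\sum_b\operatorname{tr}\big(A_b^0(\hat\Omega_b-\Omega_b)\big)+\tilde O(\varepsilon^2).$$
Here $\Theta_u=\partial_u\Theta(\Omega,u_0)$, and the $A_b^0$ are deterministic with $\|A_b^0\|\lesssim1$. The sum is $\tilde O(\varepsilon)$ w.o.p.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $u\mapsto\Theta(\Omega,u)$ is log-concave. Since $\Theta(\Omega,\ell)\ge1-\alpha/2$, we get $\Theta_u\ge c/\ell$. Put $A_b=-A_b^0/\Theta_u$. Evaluate the last display at the claimed value of $\hat u$ plus and minus $C\ell^C\varepsilon^2$. Monotonicity in $u$ and the discretization bound give the result. ∎

### A.7 Proofs of Theorems 1 and 2

For Theorem 1, take $u_0=u$ and $A_b=0$. For Theorem 2, take them from Lemma 5. In both cases the critical value is, w.o.p., $u_0+\varepsilon S_*+\tilde O(\varepsilon^2)$, where $S_*$ is the last component of $S_y$.

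Write $h=s\bar h$ and $\zeta_i=\varepsilon e_ik(x_i/s)U_i$. Then
$$\mu(s):=\mathrm E\sum_i\zeta_i=\sqrt N\int_0^1k(x/s)\{m_U(\bar hx)-m_U(-\bar hx)\}\,dx, \tag{10}$$
up to the negligible truncation error. The Taylor polynomial of degree $p$ of the term in braces has no constant term, so the kernel annihilates it. Since $k$ is Lipschitz, both $\mu$ and its Lipschitz constant are $O(\delta)$.

Let $\hat A=\sum_i\zeta_i$, $\hat C=\sum_i\zeta_i\zeta_i^\top$ and $\hat J=\varepsilon^{-1}\sum_i\zeta_i^{\otimes3}$. Apply (3) and Bernstein's inequality on a net of polynomial size. W.o.p., uniformly in $s$ and with $l=\lceil ds\rceil$,
$$\hat A=A_l+\mu(l/d)+\tilde O(\varepsilon^2),\qquad\hat C=\Omega(l)+\varepsilon V_l+\tilde O(\varepsilon^2),\qquad\hat J=J_l+\tilde O(\varepsilon).$$
In this display, $A_l$ is the centered binned first-moment sum, which is linear in $S_l$, and $V_l$ is the second component of $S_{y,l}$. The tensor $J_l$ is deterministic, with bounded $L$-norm.

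For $\|v\|\lesssim1$, Taylor expansion gives
$$2\sum_i\rho(v^\top\zeta_i)=2v^\top\hat A-v^\top\hat Cv+\tfrac13\rho'''(0)\,\varepsilon\hat J[v,v,v]+\tilde O(\varepsilon^2).$$
This is negative on a sphere of radius $C\ell^C$, so by concavity the supremum is attained inside the sphere. Its value is
$$\hat A^\top\hat C^{-1}\hat A+\tfrac13\rho'''(0)\,\varepsilon\hat J[\hat C^{-1}\hat A,\hat C^{-1}\hat A,\hat C^{-1}\hat A]+\tilde O(\varepsilon^2).$$
Subtract the same expression for the $\bar Z$ block, expand $\hat C^{-1}$, and use the partitioned inverse formula. With $\bar\mu_l=(1,-\gamma_l^\top)\mu(l/d)$, we obtain
$$LR(\vartheta\mid h)=\sigma_l^{-2}(S_{z,l}+\bar\mu_l)^2+\varepsilon P_l(S_{z,l},S_{y,l})+\tilde O(\delta\varepsilon). \tag{11}$$
Here $P_l$ is a homogeneous cubic polynomial whose coefficients have bounded $L$-norms.

The correction terms can affect the comparison of (11) with the squared critical value only when $S_{z,l}=\pm u_0\sigma_l+\tilde O(\delta)$. In that case, substituting $\pm u_0\sigma_l$ into $P_l$ costs $\tilde O(\delta\varepsilon)$. Taking square roots, the coverage event lies w.o.p. between the two events of Proposition 1 with $u=u_0\mp\tilde O(\delta^2)$ and
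$$Q_l^\pm(y)=\mp\bar\mu_l+\varepsilon\sigma_l\Big\{y_*-\frac{P_l(\pm u_0\sigma_l,\,y_l)}{2u_0}\Big\}.$$
If the $\tilde O(\delta^2)$ term is not small relative to $u_0$, the asserted bounds are trivial.

The polynomials $Q^\pm$ satisfy the size conditions of A.5. They satisfy (6) because $P_l$ is odd. By Proposition 1 and (8), the coverage probability is
$$F_n(u_0)+\tilde O(\delta^2)=\Theta(\Omega,u_0)+\tilde O(\delta^2).$$
The first expression proves Theorem 1. For Theorem 2, $\Theta(\Omega,u_0)=1-\alpha$. ∎

### A.8 Proof of Theorem 3

The restriction on $\kappa$ gives $\ell^C\upsilon_n=o(\bar h)$. By Theorem 1, it suffices to study $F_n$.

In design (2), $\gamma(h)=0$. Let $v_\eta(s)$ be the unit vector in $L^2[0,1]$ proportional to $k(x/s)\sqrt{1+\eta x}$, and let $\mathcal W$ denote the Wiener integral. Then $F_n=F^{\bar h}$, where $F^\eta$ is the distribution function of $\sup_{1/a\le s\le1}|\mathcal W(v_\eta(s))|$. Also $F^0(u_{\mathsf{AK}})=1-\alpha$.

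Put $\varrho_\eta(s)=\langle v_\eta(s),v_\eta(1)\rangle$, which exceeds $1/2$ when $a$ is close to one. The process
$$E_\eta(s)=\mathcal W\big(v_\eta(s)/\varrho_\eta(s)-v_\eta(1)\big)$$
is independent of $\mathcal W(v_\eta(1))$. Therefore
$$F^\eta(u)=\mathrm E\big[\Phi(m^+_\eta)-\Phi(-m^-_\eta)\big]_+,\qquad m_\eta^\pm=\min_s\{u/\varrho_\eta(s)\mp E_\eta(s)\}. \tag{12}$$
In particular, $F^\eta$ is Lipschitz in $u$, uniformly in small $\eta$. This takes care of the random factors in the statement.

Integration by parts and $k(1)=0$ show that $E_\eta(s)$ and $\partial_\eta E_\eta(s)$ are continuously differentiable in $s$, and that their derivatives have integrable suprema. Let $\zeta_\eta=-\partial_sE_\eta(1)$, and let $\dot\zeta$ be its $\eta$-derivative at zero. As $s\uparrow1$,
$$E_0(s)=(1-s)\zeta_0+o(1-s),\qquad\partial_\eta E_\eta(s)\big|_{\eta=0}=(1-s)\dot\zeta+o(1-s).$$
Both $1-\varrho_\eta(s)$ and its $\eta$-derivative are $O((1-s)^2)$.

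The right $\eta$-derivative of $m_\eta^\pm$ is the minimum of the $\eta$-derivative of the objective over its set of minimizers. By dominated convergence, (12) has a right derivative at $\eta=0$. Denote its value at $u=u_{\mathsf{AK}}$ by $-c_a$. It remains to show that $c_a>0$ for $a$ close to one.

Let $a\downarrow1$, so that $u_{\mathsf{AK}}\to u_*:=\Phi^{-1}(1-\alpha/2)$. For the minimizers defining $m_0^\pm$, the ratio $(1-s)/(1-1/a)$ tends to $\mathbb 1(\pm\zeta_0>0)$. Dominated convergence gives
$$\frac{c_a}{1-1/a}\longrightarrow\phi(u_*)\,\mathrm E[\dot\zeta\operatorname{sgn}\zeta_0]=\frac{\phi(u_*)\chi'(0)}{\sqrt{2\pi\chi(0)}},\qquad\chi(\eta):=\operatorname{Var}\zeta_\eta=\|\partial_sv_\eta(1)\|^2 .$$
Let $I_j=\int_0^1x^jk^2$ and $I_j^*=\int_0^1x^{j+2}(k')^2$. Direct differentiation and one integration by parts give
$$\chi(\eta)=\frac{I_0^*+\eta I_1^*}{I_0+\eta I_1}-\left(\frac{I_0/2+\eta I_1}{I_0+\eta I_1}\right)^2 .$$

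For the triangular kernel, put $r=p+1$ and $w(x)=xk(x)$. This polynomial has degree $r+1$, vanishes at zero and one, and is orthogonal to all polynomials of degree less than $p$. So $w'$ is a multiple of the Legendre polynomial of degree $r$ on $[0,1]$. Consequently,
$$x(1-x)w''=-r(r+1)w,$$
and both $w^2$ and $(w')^2$ are symmetric about $1/2$.

Let $T=\int(w')^2$. Since $xk'=w'-k$ and $\int w'k=I_0/2$, we have $I_0^*=T$. Since $\int ww'=0$, we have $I_1^*=T/2+I_1$. Comparing the leading coefficients of $k$ and $w'$ gives $\int w'k=T/(r+1)$, so $I_0=2T/(r+1)$. Finally, the differential equation and symmetry give
$$I_1=\frac12\int_0^1\frac{w^2}{x(1-x)}\,dx=\frac T{2r(r+1)}.$$
Substituting these values,
$$\chi(0)=\frac{2p+3}4,\qquad\chi'(0)=\frac{2p+3}8>0 .$$
Hence $c_a>0$ for all $a$ sufficiently close to one. ∎
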